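# How Many Sweeps Does Diffusion-within-Gibbs Sampling Need? Successor Graphs and a 3/2 Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—The diffusion-within-Gibbs (DiG) sampler separates a noisy sum of $K$ independent components by redrawing them one at a time in a fixed order. We ask how its convergence depends on $K$ and on that order. For arbitrary Gaussian-smoothed bounded priors, we show that the contraction gap of a periodic schedule is comparable to the spectral gap of its *successor graph*, which joins consecutively updated components. The comparison is uniform in $K$, the dimension and the observation. Hence the relaxation time stays bounded exactly when this graph is an expander, which a single fixed order never gives. We then determine the mixing exponent of the fixed order for skewed scalar priors, including any arrangement of exponential, gamma and Rayleigh components. Order $K^{3/2}$ sweeps are necessary, and order $K^{3/2}\log K$ suffice from every starting point. This is the Kardar–Parisi–Zhang (KPZ) exponent, and it arises although the posterior has no spatial structure.

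## I. Introduction

Many measurements are sums of numerous contributions, such as the echoes of scatterers or the signals of users sharing a channel. The basic model is
$$y=s_1+\dots+s_K+v,\tag{1}$$
with independent components $s_k$ and Gaussian noise $v$. Zhang, Guo and Eldar [1] observed that a diffusion model for $s_k$ alone can perform the Gibbs update of $s_k$, and proved that the resulting DiG sampler is consistent. Their theorem gives no rate, and their experiments have at most four components. This leaves two questions:

1. How does the required number of sweeps grow with $K$?
2. Which feature of the update order controls this growth?

One might expect the order to matter little, since all pairs of components interact in the same way. However, an update only moves signal between one component and the residual, and the next few updates reabsorb what was placed there. Signal therefore travels between components that are neighbors *in the schedule*.

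### A. Related Work

*General scan bounds* transfer estimates from random to systematic scans. Gaitonde and Mossel [2] obtain the sharp worst-case comparison. Blanca and Rafid [3] obtain a gap of order $\Delta^{-2}$ from variance tensorization when each update fails to commute with at most $\Delta$ others. In (1), $\Delta=K-1$. These bounds give at best order $K^2$ sweeps and do not distinguish between orders.

*Gaussian targets* reduce Gibbs sampling to coordinate descent [4]. Identical Gaussian priors in (1) produce the matrices on which Sun and Ye [5] showed that cyclic descent can be order $K^2$ times slower than randomized descent. Lee and Wright [6] showed that fresh random permutations repair this example. These analyses rely on linearity.

*Conservative particle systems* on a ring are conjectured to have mixing exponent $3/2$ when their current is curved. Schmid and Sly [7] proved this for the totally asymmetric exclusion process, using its exact solvability. KPZ fluctuation bounds without solvability were obtained by Landon, Noack and Sosoe [8]. Closest to our second result, Kołodziejek, Sorensen and Zeng [9] study the lattice recursion that we use below, with identical columns on a quadrant. They bound its fluctuations and do not address mixing on a ring.

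### B. Contributions

1. We characterize the contraction gap of every periodic DiG schedule, up to constants, for priors that may be multimodal, high-dimensional and all different (Theorem 3).
2. We prove that fixed-order DiG has mixing exponent $3/2$ for a class of skewed priors (Theorem 6). The proof needs neither exact solvability nor translation invariance.

Section II recalls the sampler, and Section III states the assumptions. Sections IV and V present the two results, whose proofs are in the appendices.

**Notation:** We write $\operatorname{osc}=\max-\min$, and $\|\cdot\|$ for the $L^2$ norm. The norm of an operator on mean-zero functions is $\|\cdot\|_0$. Positive constants $c,C$ may change between occurrences. They depend only on the parameters of the assumption in force and on the number $m$ defined in Section III.

## II. Preliminaries on DiG Sampling

Rescale so that $v\sim\mathcal N(0,I_d)$, and let $p_k=e^{-V_k}$ be the prior density of $s_k$. For a fixed observation $y$, the posterior is
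$$\pi(ds)\propto e^{-|y-\sum_k s_k|^2/2}\prod_k p_k(s_k)\,ds .$$
We also use $v=y-\sum_ks_k$ for the residual of the current state. The update $P_k$ forms $r=s_k+v$ and redraws $s_k$ from
$$p_k(s\mid r)\propto p_k(s)e^{-|r-s|^2/2}.\tag{2}$$
A perfect diffusion model produces exactly this draw [1, Lemma 1]. We adopt that idealization and keep the noise level fixed. Each $P_k$ is then an orthogonal projection in $L^2(\pi)$, and the update conserves $s_k+v$.

## III. Problem Formulation and Assumptions

A *schedule* $k_1,\dots,k_{mK}$ consists of $m$ permutations of $\{1,\dots,K\}$ and is repeated periodically. Each permutation is one *sweep*, and $P=P_{k_1}\cdots P_{k_{mK}}$ is the kernel of one period. The sampler of [1] has $m=1$.

The *successor graph* is the multigraph with edges $\{k_t,k_{t+1}\}$, $1\le t\le mK$, where $k_{mK+1}=k_1$ and loops are discarded. Its Laplacian gap is
$$\lambda=\min\Big\{\sum_{t=1}^{mK}(\varphi_{k_{t+1}}-\varphi_{k_t})^2:\ \sum_k\varphi_k=0,\ \sum_k\varphi_k^2=1\Big\}\le 4m .$$
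We treat two classes of priors separately.

**Assumption 1** (Smoothed bounded priors). Each $s_k$ has the form $z_k+\epsilon n_k$, where $z_k\in\mathbb R^d$ has any law with $|z_k|\le R$, $n_k$ is an independent standard Gaussian, and $\epsilon>0$.

This is the law generated by an ideal diffusion model for bounded data that is stopped at noise level $\epsilon$.

**Assumption 2** (Skewed amplitude priors). Here $d=1$. The priors are chosen, in any arrangement, from a fixed finite list of densities $e^{-V}$ on $(0,\infty)$. Each $V$ is convex and $C^3$, and for some $C_0>0$ and $\kappa\ge0$,
$$V''+(V'')^{3/2}\le -C_0(1+s)^{\kappa}\,V'''.\tag{3}$$

Direct differentiation verifies (3) for exponential and Rayleigh laws, gamma laws of shape at least $1$, Nakagami laws of shape above $1/2$, and Weibull laws of shape in $[1,2]$.

## IV. Periodic Schedules and the Successor Graph

Write $s_0=v$, and regard $\pi$ as a law on the Euclidean affine space $\mathcal X=\{\sum_{k=0}^Ks_k=y\}$. We first need a Poincaré inequality that does not deteriorate with $K$.

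**Lemma 1.** Under Assumption 1, $\operatorname{Var}_\pi f\le C\,\mathbb E_\pi|\nabla f|^2$ for every $K$, $d$ and $y$.

*Proof:* See Appendix A.

For $e=\{k,l\}\subset\{0,\dots,K\}$, let $E_e$ resample $(s_k,s_l)$ given all the other variables. Thus $E_{\{0,k\}}=P_k$.

**Lemma 2.** Under Assumption 1, every multigraph $\Gamma$ on $\{0,\dots,K\}$ with Laplacian gap $\lambda_\Gamma>0$ satisfies
$$\operatorname{Var}_\pi f\le C\lambda_\Gamma^{-1}\sum_{e\in\Gamma}\|f-E_ef\|^2 .$$

*Proof:* See Appendix B.

DiG never performs an exchange $E_{\{k,l\}}$ with $k,l\ge1$. Nevertheless, consecutive updates of $k$ and $l$ control this exchange, and it commutes with the updates of all other components. This leads to the first result.

**Theorem 3.** Under Assumption 1, for every $K\ge2$, dimension $d$, observation $y$, schedule and $N\ge1$,
$$1-CN^2\lambda\ \le\ \|P^N\|_0\ \le\ (1-c\lambda)^{\lfloor N/2\rfloor}.$$
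In particular, $c\lambda\le1-\|P^2\|_0\le C\lambda$.

*Proof:* See Appendix C.

**Corollary 4.** Under Assumption 1, the relaxation time $N_{\rm rel}=\min\{N:\|P^N\|_0\le1/2\}$ satisfies
$$c\lambda^{-1/2}\le N_{\rm rel}\le C\lambda^{-1}.$$
It is bounded as $K\to\infty$ if and only if $\lambda$ stays bounded away from zero.

A fixed order gives a cycle, and a forward–backward schedule gives a doubled path. Both have $\lambda\asymp K^{-2}$, so both need at least $cK$ sweeps for *every* choice of priors in Assumption 1.

In contrast, draw two independent uniform orders once, both beginning with component 1, and alternate them. The successor graph is a union of two random Hamiltonian cycles. By Friedman's theorem [10], its second adjacency eigenvalue is at most $2\sqrt3+o(1)$ with probability tending to one. Then $\lambda>1/2$ and $N_{\rm rel}\le C$, at the same cost per sweep.

## V. The Fixed Order

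### A. Mixing Time for Skewed Priors

For a fixed order, Corollary 4 leaves the range between $K$ and $K^2$. Under Assumption 2 we can find the exponent. The reason is a convexity property of the $u$-quantile $G_k(r,u)$ of (2). Primes on $G_k$ denote derivatives in $r$.

**Lemma 5.** Under Assumption 2 the following hold.

(a) $0\le G_k'\le1$ and $G_k''\ge0$.

(b) If $R\ge2$, $|r|\le R$ and $G_k(r,u)\le R$, then $G_k''\ge cR^{-2\kappa-1}G_k'(1-G_k')$.

(c) For some $\theta_0>0$, the densities $p_k^\vartheta\propto e^{\vartheta s}p_k$, $|\vartheta|\le\theta_0$, have uniformly exponential tails. Their means $\rho_k(\vartheta)$ satisfy $c\le\rho_k,\rho_k',\rho_k''\le C$.

*Proof:* See Appendix D.

Let $\bar y=\sum_k\rho_k(0)$ be the prior mean of the observation. The linear-Gaussian initialization of [1], with the true moments, is
$$\hat s_k=\rho_k(0)+\frac{\rho_k'(0)}{1+\sum_l\rho_l'(0)}\,(y-\bar y).$$

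**Theorem 6.** Under Assumption 2, let $P=P_1\cdots P_K$ and $|y-\bar y|\le K^{2/3}$.

(a) For all sufficiently large $K$ and all $N$,
$$\sup_{s\in[0,\infty)^K}\operatorname{TV}\big(P^N(s,\cdot),\pi\big)\le CK^3e^{-cN/K^{3/2}}.$$

(b) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $K$ and all $N\le c_\varepsilon K^{3/2}$,
$$\operatorname{TV}\big(P^N(\hat s,\cdot),\pi\big)\ge1-\varepsilon .$$

The mixing time therefore lies between $cK^{3/2}$ and $CK^{3/2}\log K$ sweeps.

*Proof:* See Appendix E.

### B. Discussion

Under (1), the condition on $y$ holds with probability tending to one. The slow mixing is visible in a simple statistic. For $o(K^{3/2})$ sweeps, the sum of the first half of the components stays within $o(\sqrt K)$ of its initial value, whereas its posterior spread is at least of order $\sqrt K$. Credible intervals computed from such a run are too narrow.

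Both theorems concern identity sensing operators and exact updates, and the lower bounds do not cover annealed warm-up. The constants in Theorem 3 can be very large when $R/\epsilon$ is large. We have not determined whether the logarithm in Theorem 6 is necessary, or the exponent for general priors.

## VI. Conclusion

The update order of DiG determines a graph along which signal is transported, and the spectral gap of that graph governs contraction. A fixed order gives a ring, on which skewed priors produce the exponent $3/2$. For smoothed bounded priors, alternating two stored orders makes the relaxation time independent of the number of components.

## Appendix A: Proof of Lemma 1

Step 1 uses the Bochner method [11]. Related gap bounds for Ising models with negative interactions appear in [12], [13].

*Step 1: the bounded variables.* Given $y$, the law of $(z_1,\dots,z_K)$ has density proportional to $e^{-J|y-\sum z_k|^2/2}$ with respect to its prior, where $J=(1+K\epsilon^2)^{-1}$. Put $\eta=JR^2$ and $D_kF=F-\mathbb E[F\mid z_{\neg k}]$, where $z_{\neg k}=(z_l)_{l\ne k}$. We claim that
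$$\operatorname{Var}F\le C\sum_k\|D_kF\|^2.\tag{4}$$
The law is within a factor $e^{\pm K^2\eta}$ of a product law. This proves (4) for bounded $K$, and shows that the kernel of $\sum_kD_k$ consists of the constants.

Let $K$ be large. Fix $k\ne l$, condition on the other variables, and write $(z,z')=(z_k,z_l)$. Relative to the product of its marginals, this pair has density $A(z)B(z')e^{-J\langle\bar z,\bar z'\rangle}$, where bars denote centering. Normalize $\mathbb EB=1$. The marginal constraints first give $A,B=1+O(\eta)$. Substituting this back and using the centering gives $A,B=1+O(\eta^2)$. The density is therefore
$$1-J\langle\bar z,\bar z'\rangle+O(\eta^2).\tag{5}$$

By orthogonal projection, write $F=\text{const}+\alpha(z)+\beta(z')+\gamma$, with $\alpha,\beta$ centered and $\mathbb E[\gamma\mid z]=\mathbb E[\gamma\mid z']=0$. Put $S=\|\alpha\|+\|\beta\|$. Then $D_kF=\alpha-\mathbb E[\alpha\mid z']+\gamma$, and symmetrically for $D_lF$. By (5), $S^2\le C(\|D_kF\|^2+\|D_lF\|^2)$ and
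$$\mathbb E[D_kF\,D_lF]=\|\gamma\|^2+J\langle\mathbb E\alpha z,\mathbb E\beta z'\rangle+O(\eta^2S^2).$$

The vector $b_k=\mathbb E[z_kD_kF\mid z_{\neg k}]$ differs from $\mathbb E\alpha z$ by at most $CR(\eta S+\|\gamma\|)$ in $L^2$, and similarly for $b_l$. Replacing the two vectors above by $b_k,b_l$ costs at most $C\eta(\eta S+\|\gamma\|)(S+\|\gamma\|)$. Absorbing the terms containing $\gamma$ gives
$$\mathbb E[D_kF\,D_lF]\ge J\,\mathbb E\langle b_k,b_l\rangle-C\eta^2\big(\|D_kF\|^2+\|D_lF\|^2\big).$$
Remove the conditioning and sum over $k\neq l$. Since $|\sum b_k|^2\ge0$ and $\|b_k\|\le R\|D_kF\|$,
$$\Big\|\sum_kD_kF\Big\|^2\ge(1-\eta-CK\eta^2)\sum_k\|D_kF\|^2 .$$
For large $K$, the spectrum of $\sum D_k$ thus avoids $(0,1/2)$. This proves (4).

*Step 2: the Gaussian variables.* Now write $z=(z_1,\dots,z_K)$. Given $(y,z)$, the state in $\mathcal X$ is Gaussian, with a fixed covariance bounded by $\max(1,\epsilon^2)I$. Its mean is a constant plus $Mz$, where
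$$(Mz)_0=-J\sum_l z_l,\qquad (Mz)_k=z_k-\epsilon^2J\sum_l z_l .$$
The operator norm of $M$ is at most $C$. A mean shift $M\zeta$ has Cameron–Martin norm at most $|\zeta|/\epsilon$.

Let $F(z)=\mathbb E[f\mid z]$, defined for all $z$ by this Gaussian law. For $|\tilde z-z|\le2R$, Cauchy–Schwarz gives
$$|\nabla_kF(\tilde z)|^2\le e^{4R^2/\epsilon^2}\,\mathbb E\big[|(M^\top\nabla f)_k|^2\mid z\big].$$
Hence $\sum\|D_kF\|^2\le C\,\mathbb E|\nabla f|^2$. Combine this with (4), the Gaussian Poincaré inequality and the law of total variance. ∎

## Appendix B: Proof of Lemma 2

We use Hörmander's $L^2$ duality, as in [14]. A related duality is applied to hit-and-run in [15].

On $\mathcal X$, write $\pi\propto e^{-U}$. The Hessian of $U$ is bounded by $C$, because $\nabla^2V_k=\epsilon^{-2}I-\epsilon^{-4}\operatorname{Cov}(z_k\mid s_k)$. For a smooth compactly supported vector field $\psi$, put $\delta\psi=\nabla U\cdot\psi-\operatorname{div}\psi$. Integration by parts gives
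$$\|\delta\psi\|^2=\mathbb E\big[\operatorname{tr}((\nabla\psi)^2)+\psi^\top\nabla^2U\,\psi\big].\tag{6}$$
Take $g\in C_c^\infty(\mathcal X)$ and $h=\delta\nabla g$. Lemma 1 gives $\mathbb E|\nabla g|^2\le C\|h\|^2$. Then (6) gives $\mathbb E|\nabla^2g|_F^2\le C\|h\|^2$.

Let $\Pi_e$ be the orthogonal projection onto the directions moved by $E_e$. The operator $A=\sum_e\Pi_e$ is half the graph Laplacian tensored with $I_d$, so $A\succeq\lambda_\Gamma/2$ on the tangent space. Put $\psi_e=\Pi_eA^{-1}\nabla g$. Then $h=\sum_e\delta\psi_e$ and $E_e\delta\psi_e=0$.

Since $\sum_e|\Pi_eA^{-1}\zeta|^2=\zeta^\top A^{-1}\zeta$, identity (6) yields $\sum_e\|\delta\psi_e\|^2\le C\lambda_\Gamma^{-1}\|h\|^2$. Consequently
$$\langle f,h\rangle^2=\Big(\sum_e\langle f-E_ef,\delta\psi_e\rangle\Big)^2\le C\lambda_\Gamma^{-1}\|h\|^2\sum_e\|f-E_ef\|^2 .$$
The operator $\delta\nabla$ is essentially self-adjoint on $C_c^\infty$ [16, Sec. 3.2] and has a spectral gap. The functions $h$ are therefore dense among mean-zero functions, and the lemma follows. ∎

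## Appendix C: Proof of Theorem 3

*Upper bound.* We adapt the peeling argument of [17], [3]. Let $f_0$ have mean zero, and put $n=2mK$, $f_t=P_{k_t}f_{t-1}$ and $\Delta_t=\|f_t-f_{t-1}\|$. Then $f_n=(P^*)^2f_0$ and $\sum_{t\le n}\Delta_t^2=\|f_0\|^2-\|f_n\|^2$.

Fix an edge $e=\{k_t,k_{t+1}\}$ with $t\le mK$. Given the components outside $e$, the law $\pi$ is a two-component posterior. Apply Lemma 2 to it, with edges $\{0,k_t\}$ and $\{0,k_{t+1}\}$. Since $P_{k_t}f_t=f_t$,
$$\|f_t-E_ef_t\|\le\big\|f_t-\mathbb E[f_t\mid s_j,\ j\notin e\cup\{0\}]\big\|\le C\Delta_{t+1}.$$
A later update outside $e$ acts on variables disjoint from $e$. It commutes with $E_e$ and cannot increase the left side. An update in $e$ at time $t'$ increases the left side by at most $\Delta_{t'}$. Hence
$$\|f_n-E_ef_n\|\le C\sum_{t'\le n:\,k_{t'}\in e}\Delta_{t'} .$$
This sum has $4m$ terms, and each $t'$ occurs for at most $2m$ edges.

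Add the edge $\{0,k_n\}$, which contributes nothing because $P_{k_n}f_n=f_n$. The enlarged graph has gap at least $c\lambda$, since $\sum_{k\ge0}\varphi_k^2\le3\sum_{k\ge1}\varphi_k^2+2(\varphi_0-\varphi_{k_n})^2$. Lemma 2 now gives
$$\|f_n\|^2\le C\lambda^{-1}\big(\|f_0\|^2-\|f_n\|^2\big),$$
so $\|P^2\|_0\le1-c\lambda$.

*Lower bound.* Let $\varphi$ attain $\lambda$, and let a superscript $1$ denote the first coordinate. Take $f=\sum_{k\ge1}\varphi_ks_k^1+\varphi_{k_1}v^1$. Conditioning on the variables $z_k$ gives
$$\operatorname{Var}_\pi f\ge\min_b\Big[\epsilon^2\sum_k(\varphi_k-b)^2+(\varphi_{k_1}-b)^2\Big]\ge\epsilon^2 .$$

Update $t$ conserves $\sum_k\varphi_ks_k^1+\varphi_{k_t}v^1$. The change of $f$ over one period is therefore $\sum_tc_tv_t^1$, where $c_t=\varphi_{k_{t+1}}-\varphi_{k_t}$ and $v_t$ is the residual after update $t$. Note that $\sum c_t^2=\lambda$.

Write $v_t^1=\zeta_t+\partial_1V_{k_t}(s_{k_t})$, with $s_{k_t}$ the newly drawn value. The variable $\zeta_t$ is a coordinate of the score of (2). It is a martingale difference whose conditional variance is a mean of $1+\partial_{11}V_{k_t}$, hence at most $C$. The remaining part of $\sum_t c_tv_t^1$ is a sum of $m$ terms, each a $C\sqrt\lambda$-Lipschitz function of the state at the end of a sweep.

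In stationarity, the change of $f$ over one period thus has mean zero and, by Lemma 1, variance at most $C\lambda$. Over $N$ periods its second moment is at most $CN^2\lambda$. That moment is also at least $2(1-\|P^N\|_0)\operatorname{Var}_\pi f$. ∎

## Appendix D: Proof of Lemma 5

*Parts (a) and (b).* Drop the index $k$, and put $W=V+s^2/2$. Let a dot denote differentiation in $\ell=-\log(1-u)$. Then
$$\dot G=I:=\int_0^\infty e^{rx-W(G+x)+W(G)}\,dx .$$
First condition the prior on $s\ge\eta>0$. The equation is unchanged, and at $\ell=0$ we have $G=\eta$ and $G'=G''=0$. The conditioning shifts $\ell$ by $-\log\mathbb P(s\ge\eta\mid r)$, which tends to zero together with its $r$-derivatives. The inequalities below therefore pass to the limit $\eta\to0$.

Let $\langle\cdot\rangle$ denote averaging over $x$ with the normalized integrand. Put $\alpha=G'$ and
$$A=V'(G+x)-V'(G),\quad B=V''(G)-V''(G+x),\quad\psi=(1-\alpha)x-\alpha A .$$
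Both $A$ and $B$ are nonnegative. Differentiating in $r$ gives
$$\dot\alpha=I\langle\psi\rangle,\qquad \dot G''=I\langle\psi^2+\alpha^2B-(x+A)G''\rangle .$$
The first equation preserves $[0,1]$ and the second preserves $G''\ge0$. This proves (a).

For $Y=G''-\beta\alpha(1-\alpha)$, the same equations give
$$\dot Y=I\big\langle-(x+A)Y+\psi^2+\alpha^2B-\beta\big((1-\alpha)^2x+\alpha^2A\big)\big\rangle .\tag{7}$$
Suppose $|r|\le R$ and $G\le R+1$. The density of $x$ is log-concave. Its logarithmic derivative is at least $-CR$ on $[0,1]$ and at most $-1$ beyond $CR$. Its mean $\bar x$ thus lies in $[c/R,CR]$. By the Grünbaum and Markov inequalities, $[\bar x,4\bar x]$ has probability at least $1/e-1/4>1/10$.

On this interval, integrating (3) gives $A\le\Lambda B$ and $A\le2\Lambda\sqrt B$, with $\Lambda=CR^\kappa\ge1$. The second inequality implies $(1-\alpha)^2x^2\le8\Lambda^2(\psi^2+\alpha^2B)$. Therefore
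$$\langle\psi^2+\alpha^2B\rangle\ge\frac1{10}\max\Big\{\frac{(1-\alpha)^2\bar x^2}{8\Lambda^2},\ \frac{\alpha^2A(\bar x)}{\Lambda}\Big\}.$$
Concavity gives $\langle A\rangle\le A(\bar x)$. For $\beta=cR^{-2\kappa-1}$, equation (7) thus preserves $Y\ge0$ as long as $G\le R+1$. Since $G$ increases in $\ell$, part (b) follows.

*Part (c).* Log-concave densities have exponential tails. By compactness, it remains to show that the third cumulant $\rho''$ is positive. Consider
$$f(s)=(s-\rho)^2-(\rho''/\rho')(s-\rho)-\rho' .$$
Under $p^\vartheta$, this polynomial is orthogonal to affine functions. It has two positive roots, so $f(0)>0$. Subtracting from the concave function $V'$ its chord through those roots shows that $\mathbb E[V'f]\le0$, with equality only if $V'$ is affine. Integration by parts gives
$$\rho''/\rho'=p^\vartheta(0+)f(0)-\mathbb E[V'f].$$
If $V'$ is affine, then $p^\vartheta(0+)>0$. In either case $\rho''>0$. ∎

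## Appendix E: Proof of Theorem 6

We represent DiG as a growing interface on a ring and compare it, inside tubes, with stationary interfaces on the plane. This gives the lower bound. For the upper bound, time reversal shows that the randomness can create a dominant peak anywhere on the ring, and such a peak contracts perturbations.

Throughout, $K$ is large. The threshold may depend on the auxiliary parameters $\omega,u,\delta,A$ when these are held fixed, but $c$ and $C$ do not.

### 1) Height functions

Extend the priors periodically in their index. Given numbers $U_{\mathbf p}\in(0,1)$, call $h$ a *solution* at the site $\mathbf p=(i,j)\in\mathbb Z^2$ if
$$h(i,j)=h(i-1,j)+G_i(r,U_{\mathbf p}),\qquad r=h(i,j-1)-h(i-1,j).\tag{8}$$
Call it a *supersolution* if $\ge$ holds. Its *increments* are $s(\mathbf p)=h(i,j)-h(i-1,j)$ and $v(\mathbf p)=h(i,j-1)-h(i,j)$. A site thus splits $r=s(i,j-1)+v(i-1,j)$ into two outputs, both nondecreasing in $r$.

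The *walk* of a solution steps from $(i,j)$ to $(i,j-1)$ with probability $G_i'(r,U_{\mathbf p})$, and otherwise to $(i-1,j)$. This walk and the convexity behind the next lemma also appear in [9], where the latter is called polymer convexity.

**Lemma 7.** Let $\Omega$ be a finite set of sites.

(a) Let $h$ be a solution and $g$ a supersolution on $\Omega$. Then $(g-h)(\mathbf p)$ is at least the mean of $g-h$ at the site where the walk of $h$ from $\mathbf p$ exits $\Omega$. In particular, an inequality $g\ge h$ propagates from the boundary.

(b) Let $g^1,\dots,g^l$ be solutions on $\Omega$ with increments bounded by $R\ge1$ in absolute value, and let $0<\beta\le cR^{-2\kappa-1}$. Then
$$\operatorname{smax}(g^1,\dots,g^l):=\beta^{-1}\log\sum_\iota e^{\beta g^\iota}$$
is a supersolution. It exceeds the maximum by at most $\beta^{-1}\log l$.

*Proof:* Part (a) follows by iterating the tangent inequality for the convex function $G_i$. For (b), the update of $e^{\beta h}$ is homogeneous of degree one in its two inputs. It is convex wherever $G_i''\ge\beta G_i'(1-G_i')$. By Lemma 5(b) and monotonicity of $G_i$, this holds on the cone spanned by the $l$ input pairs. The update is therefore subadditive on that cone. ∎

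### 2) A planar estimate

Take independent uniform $U_{\mathbf p}$ on a quadrant. Give its axes independent increments $s\sim p_i^\vartheta$ and $v\sim\mathcal N(\vartheta,1)$, and call the solution $h^\vartheta$. Under this product law, the conditional law of $s$ given $s+v$ is (2). Each site therefore preserves the product law. By induction, the increments along every down-right path are independent and have these laws. Define
$$\mu_\vartheta(i,j)=\sum_{l=1}^i\rho_l(\vartheta)-j\vartheta,\qquad x_\vartheta(i,j)=\partial_\vartheta\mu_\vartheta(i,j)=\sum_{l=1}^i\rho_l'(\vartheta)-j,$$
with the usual convention for $i\le0$.

**Lemma 8.** Let $|\vartheta|\le\theta_0/2$ and $u,w\ge1$. Suppose that on a set $\mathcal B$ of sites, $x_\vartheta$ varies by at most $4w$ and $i$ by at most $Cw^{3/2}$. Then
$$\mathbb P\big(\operatorname{osc}_{\mathcal B}(h^\vartheta-\mu_\vartheta)>u\sqrt w\big)\le Ce^{-cu}+Ce^{-cw^c}.$$

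*Proof:* Put $Y=h^\vartheta-\mu_\vartheta$. For distinct sites $\mathbf p,\mathbf q$, use the distance $D=|\Delta x_\vartheta|^{1/2}+|\Delta i|^{1/3}\ge1$. We first show that
$$\mathbb P(|Y(\mathbf q)-Y(\mathbf p)|>Cz)\le Ce^{-cz/D}+Ce^{-cz^c}.\tag{9}$$
We may assume $z\ge D$. If a down-right path joins the two sites, it has at most $CD^2$ steps, and Bernstein's inequality gives (9).

Otherwise, take $\mathbf p\le\mathbf q$ as the corner of the quadrant, with height zero. Let $h^{\vartheta_1,\vartheta_2}$ have parameter $\vartheta_1$ on the horizontal axis and $\vartheta_2$ on the vertical axis. Couple all boundary increments by their quantiles. With $\mu(\vartheta)=\mu_\vartheta(\mathbf q)-\mu_\vartheta(\mathbf p)$, we have the Rains–EJS identity [18], [9]:
$$\mathbb E\,e^{(\vartheta_2-\vartheta_1)h^{\vartheta_1,\vartheta_2}(\mathbf q)}=\exp\int_{\vartheta_1}^{\vartheta_2}\mu .\tag{10}$$
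To verify it, sum the increments along the bottom and then up the right side. The bottom factor tilts $\vartheta_1$ into $\vartheta_2$. After this tilt, the right-side increments $v$ are independent $\mathcal N(\vartheta_2,1)$ variables.

Put $\eta=\theta_0/(4D)$, and let $\mathbf q'$ lie $\lceil2zD\rceil$ sites above $\mathbf q$. The increments of the solutions used below lie between those of $h^{\vartheta-\eta}$ and $h^{\vartheta+2\eta}$. The rectangle up to $\mathbf q'$ has at most $Cz^6$ sites. Outside probability $Ce^{-cz^c}$, Lemma 7(b) thus applies with $\beta^{-1}\log2=\eta zD/8$. Comparison on the axes gives
$$h^\vartheta\le\operatorname{smax}(h^{\vartheta,\vartheta+\eta},h^{\vartheta-\eta,\vartheta}),\qquad h^{\vartheta+\eta,\vartheta}\le\operatorname{smax}(h^\vartheta,h^{\vartheta+\eta,\vartheta+2\eta}).\tag{11}$$
We have $|\mu'(\vartheta)|\le D^2$ and $|\mu''|\le CD^3$. The first inequality in (11), together with (10) and Markov's inequality, gives the upper tail in (9).

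For the lower tail, evaluate all quantities at $\mathbf q'$. There $b:=-\mu'(\vartheta)\in[zD,4zD]$. By (10), outside probability $Ce^{-b\eta^2/4}$,
$$h^{\vartheta+\eta,\vartheta}\ge\mu(\vartheta)-\tfrac34b\eta,\qquad h^{\vartheta+\eta,\vartheta+2\eta}\le\mu(\vartheta)-b\eta .$$
The second inequality in (11) then forces $h^\vartheta\ge\mu(\vartheta)-b\eta\ge\mu(\vartheta)-Cz$. Finally, $Y(\mathbf q')-Y(\mathbf q)$ is centered Gaussian with variance $\lceil2zD\rceil$. This proves (9).

Now chain along nets of $\mathcal B$ with mesh $2^{-k}\sqrt w$, stopping when the mesh falls below one. The $k$th net has at most $C2^{5k}$ points. Allow its links a deviation $cu2^{-k/2}\sqrt w$, which is at least $cw^{1/4}$. Summing (9) over all links proves the lemma. ∎

### 3) The sampler on a ring

Define $\theta$ by $\theta+\sum_k\rho_k(\theta)=y$, so that $\theta=O(K^{-1/3})$. Put $L=1+\sum_k\rho_k'(\theta)\asymp K$.

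A *run* is a trajectory of DiG from a nonnegative state. All runs use the same independent uniforms $U_n$ and quantile updates. Let $X_n$ be the value drawn at update $n\ge1$, and let $X_{k-K}$ be the initial value of $s_k$. With $n(i,j)=i+jK$, the function
$$h(i,j)=\sum_{-K<l\le n(i,j)}X_l-jy$$
solves (8) for $n\ge1$, with $U_{\mathbf p}=U_{n(\mathbf p)}$.

The centered height $H=h-\mu_\theta$ depends only on $n$, and
$$H_n-H_{n-1}=X_n-\rho_n(\theta)\ge-C.\tag{12}$$
We may add any constant to $H$. The value $x_\theta$ modulo $L$ also depends only on $n$. We call it the *position* of $n$, and measure distances on this circle. Each window $\mathcal S(t)=\{t-K<n\le t\}$ goes once around the circle, with gaps in $[c,C]$.

**Tubes.** Choose parameters
$$\sqrt K\le w\le L/10,\qquad\sqrt w\le a\le wK^{-1/10},\qquad T=\lfloor c_1w^2/a\rfloor ,$$
where $c_1$ is a small constant. Thus $T\gg w$. Let $\vartheta=\theta+O(a/w)$, and let $\mathbf p_0$ be a site with $n(\mathbf p_0)\in\mathcal S(t)$, where $t\ge0$. Define
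$$\xi=\frac{x_\vartheta-x_\vartheta(\mathbf p_0)}w,\qquad\Omega=\{\mathbf p:\ t<n(\mathbf p)\le t+TK,\ |\xi(\mathbf p)|<1\}.$$
A walk exits $\Omega$ either through the *bottom*, where $n\in\mathcal S(t)$, or through the *sides*, where $n>t$ and $|\xi|\ge1$. On $\Omega$ and its boundary, $|\xi|\le2$ and $i$ varies by at most $CT$.

Sites with the same $n$ differ in $x_\vartheta$ by at least $L/2$, so the uniforms in $\Omega$ are independent. Complete them with fresh uniforms to a quadrant containing the tube and its boundary. For $\iota\in\{-1,0,1\}$, let $g^\iota$ be $h^{\vartheta+20\iota a/w}-\mu_\theta$, and let $M$ be $\mu_\vartheta-\mu_\theta$. Shift each of these functions to vanish at $\mathbf p_0$.

Taylor expansion around $\vartheta$ gives $|M|\le Ca$. It also shows that the mean of $g^\iota$ is $M+20\iota a\xi$, up to an error $C(a/w)^2T$. Fix $c_1$ so that this error is at most $a/2$. By Lemma 8, outside probability $Ce^{-ca/\sqrt w}+Ce^{-K^c}$,
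$$|g^\iota-M-20\iota a\xi|\le a\quad\text{on }\Omega\text{ and its boundary},\tag{13}$$
and the increments are small enough for Lemma 7(b) to apply with $\beta=w^{-1/4}$. We then call the tube *good*.

In a good tube, every run satisfies
$$H(\mathbf p)\ge\min\{H(\mathbf q):n(\mathbf q)\in\mathcal S(t),\,|\xi(\mathbf q)|\le2\}-3a-2\max|M|\tag{14}$$
at each $\mathbf p\in\Omega$ with $|\xi(\mathbf p)|\le1/20$. To see this, consider
$$\operatorname{smax}(g^0,g^1-10a,g^{-1}-10a)-g^0 .$$
This function is nonnegative, at least $8a$ on the sides, and at most $2\beta^{-1}e^{-7\beta a}$ at $\mathbf p$. By Lemma 7, the walk of $g^0$ exits through the sides with probability at most $e^{-w^{1/4}}$. On the sides, $H\ge H(\mathbf p_0)-CK^3$ by (12). Applying Lemma 7(a) to $H-g^0$ along this walk gives (14).

**Lemma 9.** Fix $\omega\le1/10$ and $u\ge1$, and take $w=\omega L$ and $a=u\sqrt w$. With probability at least $1-C\omega^{-1}e^{-cu}$, the following hold for every run and all $0<n\le TK$.

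(a) $\min_{\mathcal S(0)}H-3a\le H_n\le\max_{\mathcal S(0)}H+4a$.

(b) If $\operatorname{osc}_{\mathcal S(0)}H\le a$, then with probability at least $1/2$, the walk from $n$ enters $\mathcal S(0)$ within distance $2w$ of its start.

*Proof:* Use $O(1/\omega)$ tubes with $t=0$ and $\vartheta=\theta$, so that $M=0$. Choose them so that their central parts $|\xi|\le1/20$ cover the circle, and suppose that all are good. The lower bound is (14).

Normalize $\max_{\mathcal S(0)}H=0$. In each tube, the supersolution $g=\operatorname{smax}(g^1,g^{-1})+a$ is at least $20a|\xi|$, and it is at most $4a$ in the central part. Suppose that $H\le4a$ before update $n$, and take a tube in which $n$ is central. Then $g\ge H$ at every possible exit site of the walk from $n$. Lemma 7(a) gives $H_n\le4a$, which proves (a) by induction.

In case (b), $g-H$ is nonnegative on the bottom, at least $16a$ on the sides, and at most $8a$ at $n$. A side exit therefore has probability at most $1/2$. ∎

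The next lemma shows that a single high value spreads.

**Lemma 10.** For fixed $\delta\le1/20$, there is $N_\delta\le C\delta^2K^{3/2}$, determined by $\delta$ and $L$, with the following property. For each $n_0\in\mathcal S(0)$, with probability at least $1-Ce^{-c/\sqrt\delta}$, every run satisfies $H_n\ge H_{n_0}-C\sqrt L$ for all $n\in\mathcal S(N_\delta K)$ within distance $7\delta L$ of $n_0$.

*Proof:* We first describe a doubling step. Suppose that $H\ge b$ on the part of $\mathcal S(t)$ within $4w$ of a point $x_*$. Let $TK/2\le t'-t\le TK$. We claim that, if a bounded number of tubes are good, then $H\ge b-Ca$ on the part of $\mathcal S(t')$ within $8w$ of $x_*$.

Let $\mathbf p_0$ represent the index of $\mathcal S(t)$ nearest to $x_*$. Take a $w/100$-net of the target part. Represent each net point by a site $\mathbf q$ with $|x_\theta(\mathbf q)-x_\theta(\mathbf p_0)|\le9w$. Since $T\gg w$, the site $\mathbf q$ lies at least $cT$ columns to the right of $\mathbf p_0$. Lemma 5(c) gives
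$$\partial_\vartheta\,[x_\vartheta(\mathbf q)-x_\vartheta(\mathbf p_0)]\ge cT .$$
Some $\vartheta=\theta+O(a/w)$ therefore makes $\xi(\mathbf q)=0$. Along the sites representing one window, differences of $x_\vartheta$ and of $x_\theta$ agree up to a factor $1+o(1)$. Inequality (14) for these tubes proves the claim.

Apply this step with $w_k=2^{-k}\delta L$ and $a_k=2^{-k/4}\sqrt L$, for $k=k_0,k_0-1,\dots,0$. Here $k_0$ is the largest index with $w_k\ge\sqrt K$. These parameters are admissible, because $a_k/w_k=O_\delta(K^{-1/8})$.

Start at $t=n_0+K-1$, with $x_*$ at distance $4w_{k_0}$ ahead of $n_0$. By (12), we may take $b=H_{n_0}-C\sqrt K$. End the first step at $T_{k_0}K$, and give each later step its full length $T_kK$. The total number of sweeps is $N_\delta=\sum T_k\le C\delta^2K^{3/2}$, and the total loss is $C\sum a_k\le C\sqrt L$. Since $a_k/\sqrt{w_k}=2^{k/4}/\sqrt\delta$, the failure probabilities sum as stated. ∎

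Fix a small $\delta_0$. Apply Lemma 10 for $\lceil1/\delta_0\rceil$ successive rounds, each time to all points of a $\delta_0L$-net, including $n_0$ in the first round. The lower bound then spreads around the circle, outside probability $C\delta_0^{-2}e^{-c/\sqrt{\delta_0}}$. This takes $N_*\le C\delta_0K^{3/2}$ sweeps. For $\delta_0$ small enough, that duration is covered by Lemma 9(a) with $\omega=1/10$ and a large fixed $u$.

We obtain a constant $B$ such that, for each $n_0\in\mathcal S(0)$, with probability at least $9/10$, every run satisfies
$$H_{n_0}-B\sqrt L\le H_n\le\max_{\mathcal S(0)}H+B\sqrt L,\qquad n\in\mathcal S(N_*K).\tag{15}$$

### 4) Equilibrium estimates

For a state $s$ and $0\le k\le K$, put
$$S_k=\sum_{l\le k}(s_l-\rho_l(\theta)),\qquad\tau_k=L^{-1}\sum_{l\le k}\rho_l'(\theta).$$
The heights in a completed sweep are $S_1,\dots,S_K$, up to a constant. Their positions are $L\tau_k$, up to a deterministic rotation. For $\tau_*\in[0.01,0.99]$, $\delta<0.005$ and $A\ge0$, define
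$$\phi(\tau)=A\big(1-|\tau-\tau_*|/\delta\big)_+,\qquad\mathcal A=\Big\{\max_k\big|S_k/\sqrt L-\phi(\tau_k)\big|\le1\Big\}.$$

**Lemma 11.** We have $\pi(\mathcal A)\ge ce^{-2A^2/\delta}$ and $\pi(|S_K|>\sqrt L)=o(1)$. Under $\pi$, the density of $S_{\lfloor K/2\rfloor}$ is at most $C/\sqrt K$.

*Proof:* The density of $\pi$ with respect to $\bigotimes_kp_k^\theta$ is $Z^{-1}e^{-S_K^2/2}$. Under that product law, a sum of order $K$ terms is log-concave with variance of order $K$. Its density is thus at most $C/\sqrt K$. In particular, $Z\le C/\sqrt K$.

By the invariance principle for triangular arrays, $S_k/\sqrt L$ at times $\tau_k$ converges to Brownian motion, along any sequence of admissible arrangements and observations. Since $\int(\phi')^2=2A^2/\delta$, the Cameron–Martin formula and Cauchy–Schwarz give product probability at least $ce^{-2A^2/\delta}$ to each of the events $\mathcal A\cap\{S_K\ge1\}$ and $\mathcal A\cap\{S_K\le-1\}$.

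The set $\mathcal A$ is convex, so the density of $S_K$ restricted to $\mathcal A$ is log-concave, by Prékopa's theorem. This density is supported in $[-\sqrt L,\sqrt L]$. It is therefore at least $ce^{-2A^2/\delta}/\sqrt K$ on $[-1,1]$, which proves the first claim.

Taking $A=0$ also gives $Z\ge c/\sqrt K$, and the second claim follows. For the third, apply the density bound to the two independent halves of $S_K$. ∎

### 5) The lower bound

Taylor expansion gives $\hat s_k-\rho_k(\theta)=O(\theta^2)$. The initial heights thus have oscillation $O(K^{1/3})$.

Apply Lemma 9(a) with $u=\omega^{-1/4}$, so that $a=\omega^{1/4}\sqrt L$ and $T\asymp\omega^{7/4}K^{3/2}$. Outside probability $C\omega^{-1}e^{-c\omega^{-1/4}}$, we have $|S_{\lfloor K/2\rfloor}|\le8a$ after every sweep up to $T$. By Lemma 11, this inequality has $\pi$-probability at most $C\omega^{1/4}$. Choosing $\omega$ small proves Theorem 6(b).

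### 6) The upper bound

*Step 1: creating a peak.* A stationary run read backward is a stationary run with the reversed order. That order satisfies the same assumptions, with the same $\theta$ and $L$. Its heights are $-S_{K-1},\dots,-S_0$, up to a constant.

Start the reversed chain in $\mathcal A$. Its heights are at most $\sqrt L$ everywhere, and at least $-\sqrt L$ outside an arc of length $2\delta L$. Apply Lemma 10 from $O(1/\delta)$ sites outside this arc, and Lemma 9(a) with fixed parameters. For small $\delta$, with probability at least $1/2$, the oscillation after $N_\delta$ sweeps is at most $C\sqrt L$.

Reversing time and using Lemma 11, a stationary run satisfies
$$\mathbb P\big(\operatorname{osc}_{\mathcal S(0)}H\le B_1\sqrt L,\ s^{(N_\delta)}\in\mathcal A\big)\ge ce^{-2A^2/\delta},$$
where $s^{(N)}$ is the state after $N$ sweeps and $B_1$ does not depend on $A$ or $\delta$. Hence some deterministic state with oscillation at most $B_1\sqrt L$ is in $\mathcal A$ after $N_\delta$ sweeps with at least this probability.

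Fix $A=10B+B_1+4$, and consider any run with $\operatorname{osc}_{\mathcal S(0)}H\le2B\sqrt L$. By Lemma 7(a), its height difference from the run just found always has oscillation at most $(2B+B_1)\sqrt L$. Let $I'\subset\mathcal S(N_\delta K)$ consist of the components with $|\tau_k-\tau_*|<\delta$. With probability at least $ce^{-2A^2/\delta}$,
$$\max_{I'}H\ \ge\ \max_{\mathcal S(N_\delta K)\setminus I'}H+8B\sqrt L.\tag{16}$$

*Step 2: directing the walks.* Let $I$ be a nonempty proper arc of $\mathcal S(0)$. After replacing it by its complement if necessary, $I$ contains all indices within $L/4-C$ of some point. Choose $\tau_*$ so that $I'$ lies within $(0.01+\delta)L$ of that point.

Apply Lemma 9(b) with $\omega=1/10$ and $u=c\delta^{-2}$, where $c$ is small enough that $T\ge N_\delta$. For small $\delta$ we also have $a\ge2B\sqrt L$. Outside probability $Ce^{-c/\delta^2}$, every walk from $I'$ therefore ends in $I$ with probability at least $1/2$. Now fix $\delta$ so small that this exceptional probability is less than half the lower bound for (16). From here on, constants may depend on the fixed $A$ and $\delta$.

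Suppose both events occur. After sweep $N_\delta$, start a second run $\tilde H$ from the constant height $\max_{I'}H$, that is, from the state $s_k=\rho_k(\theta)$. Initially $\tilde H-H$ is nonnegative, and it is at least $8B\sqrt L$ outside $I'$. Apply (15) with $n_0$ at the maximum of $H$. With conditional probability at least $9/10$, we have $\tilde H-H\le2B\sqrt L$ after $N_*$ further sweeps.

By Lemma 7(a), every walk of $H$ from that final sweep then enters $\mathcal S(N_\delta K)$ in $I'$ with probability at least $3/4$. In summary, on an event of probability at least $c$, every such walk ends in $I$ with probability at least $3/8$.

*Step 3: contracting perturbations.* Let $\mathcal J_N$ be the Jacobian of the heights in $\mathcal S(NK)$ with respect to those in $\mathcal S(0)$. Its rows are the exit distributions of the walks. For $f\in\mathbb R^K$, define the cyclic variation
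$$\mathcal V(f)=\sum_{k\in\mathbb Z/K\mathbb Z}|f_k-f_{k-1}| .$$
Each linearized update replaces $f_k$ by a convex combination of $f_k$ and $f_{k-1}$. This amounts to inserting an intermediate value in the cyclic sequence and deleting a value. It does not increase $\mathcal V$, and it preserves the property that all superlevel sets are arcs. For vectors with that property, $\mathcal V=2\operatorname{osc}$.

On the event of Step 2, $\mathcal V(\mathcal J_{N_\delta+N_*}1_I)\le\frac58\mathcal V(1_I)$. This inequality is unchanged when $I$ is replaced by its complement. By decomposing into level sets, every $f$ is a constant plus a nonnegative combination of arc indicators whose variations add up to $\mathcal V(f)$. Hence, from any state with oscillation at most $2B\sqrt L$,
$$\mathbb E\,\mathcal V(\mathcal J_{N_\delta+N_*}f)\le(1-c)\mathcal V(f).$$
By (15), every state reaches such a state after $N_*$ sweeps with probability at least $9/10$. Since $2N_*+N_\delta\le CK^{3/2}$, the Markov property gives, from every initial state,
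$$\mathbb E\,\mathcal V(\mathcal J_Nf)\le Ce^{-cN/K^{3/2}}\,\mathcal V(f).\tag{17}$$

*Step 4: total variation.* Integrating (17) along the segment between two initial states $s,\tilde s$ yields
$$\mathbb E\sum_{k=2}^K|s_k^{(N)}-\tilde s_k^{(N)}|\le Ce^{-cN/K^{3/2}}\,|s-\tilde s|_1 .$$
The law (2) has variance $\int_0^1G_k'\,du\le1$. Its versions at $r$ and $\tilde r$ are thus within $|r-\tilde r|/2$ in total variation.

Couple one further sweep maximally, update by update. While the new draws agree, $|r-\tilde r|$ is at most the sum displayed above. The coupling therefore fails with probability at most $K/2$ times that sum.

Finally, every update has $r\le y$, so each new draw has mean at most $CK$. One sweep from any nonnegative state gives $\mathbb E|s^{(1)}|_1\le CK^2$. Apply the preceding bounds after this first sweep, with the second run stationary. This proves Theorem 6(a). ∎
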